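\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\vol}{vol}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\rhoV}{\rho_{\mathrm V}}
\newcommand{\rhoX}{\rho_{\mathrm X}}
\newcommand{\Clear}{\mathsf{Clear}}

\title{Multi-step confidence-ranked decoding in random fields:\\
Iterated square-root collisions and the optimal parallel speedup}
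\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-guided samplers for masked diffusion rank the masked positions, reveal an initial part of the ranking, and rank again. For one step in a Gaussian random-field model, \citet{li2026} found a threshold at \(\sqrt N\) positions. We determine what is possible over a complete run, with scores recomputed from the target law and budgets chosen optimally. The best average budget of an accurate decoder is \((\log N)^{\Theta(\log\log\log N)}\). The best Kullback--Leibler error after \(T\le N^{1-\Omega(1)}\) rounds is \(N\exp\{-\Theta(\sqrt{\log T\log\log T})\}\), which decays more slowly than every power of \(T\). The impossibility results cover all adaptive and randomized budget rules. They also hold for randomly perturbed categorical Markov random fields on any connected bounded-degree graph, with any of the usual confidence scores. Matching decoders are constructed for the Gaussian model and for a binary chain. Both laws come from iterating the square-root threshold.
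\end{abstract}

\section{Introduction}\label{sec:intro}

We follow a confidence-ranked decoder from its first round to its last. In round \(t\) it computes an uncertainty score for every masked position, selects the \(K_t\) smallest, and samples those positions independently from their conditional marginals. We call this a \emph{prefix decoder}. Top-\(K\) selection \citep{kim2025}, confidence thresholds \citep{wu2025} and entropy-bounded unmasking \citep{benhamu2025} all select positions in this way. For a given score, they differ only in how they choose \(K_t\).

\citet{li2026} analyzed the first round in a Gaussian random field of length \(N\). The dependence cost of that round vanishes for \(K_1=N^\alpha\) with \(\alpha<1/2\), and it does not vanish for \(K_1\asymp\sqrt N\). That analysis leaves out all later rounds, and it does not cover scores and dependence that come from one categorical law. Removing these restrictions raises the following question.

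\begin{quote}
If the scores come from the target law and are recomputed after each round, how large can the average budget \(N/T\) be under the best choice of \(K_1,\ldots,K_T\)?
\end{quote}

The error comes from dependence inside the batches. Let \(P\) be the target and \(Q\) the output law. Let \(S_t\) be the batch of round \(t\), and \(A_t\) the set revealed before it. For a deterministic selection rule, the chain rule gives
\begin{equation}\label{eq:kl}
 \KL(P\|Q)=E_{X\sim P}\sum_t\TC(S_t\mid X_{A_t}),
\end{equation}
where the total correlation \(\TC\) is the divergence of the batch's conditional law from the product of its marginals \citep{benhamu2025,wen2026}.

Schedules that ignore confidence are well understood. On \(q\) letters, \(T\) balanced batches of uniformly random positions have error at most \((N/T)\log q\) for every target \citep{licai2025,lavenant2025}. \citet{baule2026} solves random unmasking for Markov chains, and bisection samples any Markov chain exactly in \(O(\log N)\) rounds \citep{bansal2026,wen2026}.

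For confidence ranking, the lower bounds we know of concern particular targets or particular budget rules. The closest is Theorem~12 of \citet{wen2026}. On the symmetric binary chain with ties broken to the left, the ranking is the left-to-right order, and deterministic prefix decoders need linearly many rounds. \citet{caili2026} construct a hard target for a sorted entropy-sum rule and ask when sorted orders admit guarantees. \citet{bansal2026} give one target on which entropy ranking beats random order and another on which it loses. \citet{fu2025} bound the rounds of decoders that commit only highly confident tokens. These results leave open what happens for a typical target when the budgets are tuned to it.

We make the target typical by perturbing its site potentials at random, in the spirit of smoothed analysis \citep{spielman2004}. Table~\ref{tab:models} lists the models. Put
\[
 \Lambda_N=\log\log N\cdot\log\log\log N .
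\]

\begin{table}[t]
\centering
\caption{The models of Section~\ref{sec:model}.}\label{tab:models}
\begin{tabularx}{\textwidth}{@{}lXXl@{}}
\toprule
Model & Target & Score & Bounds\\
\midrule
Gaussian & The random-covariance field of \citet{li2026} & Conditional variance & Two-sided\\
Categorical & Pairwise field with random site potentials on a bounded-degree graph & Entropy, top probability, margin and others & Lower\\
Binary chain & Categorical model on a path with two letters and Gumbel potentials & The same & Two-sided\\
\bottomrule
\end{tabularx}
\end{table}

\begin{theorem}[First main result, readable form]
In each model, with high probability, every prefix decoder that uses at most \(Ne^{-C\Lambda_N}\) rounds has total variation error \(1-o(1)\). In the Gaussian model and the binary chain, with high probability, some prefix decoder samples exactly in at most \(Ne^{-c\Lambda_N}\) rounds. In these two models the optimal average budget is therefore
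\[
 (\log N)^{\Theta(\log\log\log N)} .
\]
The precise statement is Theorem~\ref{thm:first}.
\end{theorem}

The second result gives the error of decoders that use far fewer rounds.

\begin{theorem}[Second main result, readable form]
Fix \(\gamma<1\), and let \(T\le N^\gamma\) be large. In each model, with high probability, every prefix decoder with at most \(T\) rounds satisfies
\[
 \KL(P\|Q)\ge N\exp\bigl\{-C\sqrt{\log T\log\log T}\bigr\}.
\]
In the Gaussian model and the binary chain this is attained, up to the value of \(C\). The precise statement is Theorem~\ref{thm:second}.
\end{theorem}

Here is the heuristic behind the first formula. A batch of \(\sqrt N\) positions can be revealed safely. It pushes about \(\sqrt N\) neighboring positions to the front of the ranking, a constant fraction of them in adjacent pairs. By the birthday bound, only \(N^{1/4}\) of these can be taken at once. They promote their own neighbors, of which \(N^{1/8}\) can be taken, and so on. After \(k\asymp\log\log N\) generations the safe budget is bounded. A position reaches generation \(k\) when \(k\) nearby scores occur in decreasing order, which has probability \(k^{-\Theta(k)}=e^{-\Theta(\Lambda_N)}\). These rare positions account for most of the rounds.

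\paragraph{Contributions.}
\begin{enumerate}
\item We prove a deterministic iterated collision theorem for arbitrary sequences of score thresholds.
\item We turn it into lower bounds on the output law of every prefix decoder, including randomized decoders that know the target.
\item We show that the obstruction is present in all the categorical models, whatever the graph, the interactions and the score.
\item We give a recursive budget rule that matches both lower bounds on chains.
\end{enumerate}

Section~\ref{sec:model} defines the models and states the first theorem, and Section~\ref{sec:interp} interprets the results. Section~\ref{sec:aux} proves the collision theorem and the first lower bound. Section~\ref{sec:second} treats the second theorem. Appendix~\ref{app:traps} builds the local configurations used in the lower bounds, and Appendix~\ref{app:upper} builds the matching decoders.

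\section{Multi-step random-field models and the first main theorem}\label{sec:model}

The target \(P\) is a law on configurations indexed by the sites \([N]=\{1,\ldots,N\}\). It depends on a random environment. We use \(\bP\) and \(\bE\) for the environment, and \(\Pr\) for a run of a decoder in a fixed environment. Constants \(c,C>0\) depend only on the fixed model parameters and may change from line to line.

\subsection{Prefix decoders}

A \emph{context} is a set of revealed sites together with their values. In each context, every masked site \(i\) has a real score \(s_i\).

\begin{definition}
A \emph{prefix decoder} starts with all sites masked. In round \(t\) it chooses \(K_t\ge1\) and a set \(S_t\) of \(K_t\) masked sites with the smallest current scores. It then draws their values independently from their conditional marginals under \(P\). The budget and the breaking of ties may depend on \(P\), on all earlier rounds, and on auxiliary randomness. We write \(T\) for the number of rounds and \(Q\) for the output law.
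\end{definition}

The \emph{threshold} \(\tau_t\) is the largest score in \(S_t\). Round \(t\) reveals every masked site with score below \(\tau_t\) and none with score above it.

\subsection{The Gaussian model}

Fix \(m\ge1\), \(|\rhoV|<1\) and \(0<|\rhoX|<1\). Let \((Y_i)\) be a centered Gaussian sequence in \(\mathbb R^m\) with \(\operatorname{Cov}(Y_i,Y_j)=\rhoV^{|i-j|}I_m\), and put \(V_i=\|Y_i\|^2\). The target is the law of \(X_i=\sqrt{V_i}Z_i\), where \(Z\) is a standard Gaussian AR(1) chain with parameter \(\rhoX\). The score is the logarithm of the conditional variance. The first round is thus exactly the selection step of \citet{li2026}.

Put \(\xi_i=\log V_i\) and \(\theta=\rhoX^2\). Suppose the nearest revealed sites to the left and right of \(i\) are at distances \(a,b\in\mathbb N\cup\{\infty\}\). Adding Gaussian precisions gives
\begin{equation}\label{eq:phi}
 s_i=\xi_i+\log\phi(a,b),\qquad
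 \frac1{\phi(a,b)}=\frac1{1-\theta^a}+\frac1{1-\theta^b}-1 .
\end{equation}
Hence \(\xi_i-B\le s_i\le\xi_i\), where \(B=\lceil\log\frac{1+\theta}{1-\theta}\rceil\).

\subsection{The categorical model}

Fix \(q\ge2\), \(\Delta\ge2\) and \(J_-,J_+>0\). Let \(\Gamma\) be any connected graph on \([N]\) with degrees at most \(\Delta\). The target on \([q]^N\) is
\[
 P(x)\propto\exp\Bigl\{\sum_{ij\in\Gamma}J_{ij}(x_i,x_j)+\sum_i h_i(x_i)\Bigr\}.
\]
The interactions are arbitrary, subject to
\begin{equation}\label{eq:J}
 |J_{ij}|\le J_+,\qquad
 |J_{ij}(1,1)+J_{ij}(2,2)-J_{ij}(1,2)-J_{ij}(2,1)|\ge J_- .
\end{equation}
The second condition says that the letters \(1\) and \(2\) interact across each edge. The vectors \(h_i\in\mathbb R^q\) are independent. Their densities are bounded below on every compact set by a positive constant that does not depend on \(i\) or \(N\). Gaussian perturbations of any fixed variance qualify.

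The score is \(s_i=\psi(p_i)\), where \(p_i\) is the conditional marginal. We assume that \(\psi\) is symmetric and continuous on the simplex, that it is locally Lipschitz in the relative interior, and that
\[
 \psi_2(\lambda):=\psi\Bigl(\frac{e^\lambda}{1+e^\lambda},\frac1{1+e^\lambda},0,\ldots,0\Bigr)
\]
is strictly decreasing for \(\lambda\ge0\). Examples are the entropy, \(1-\max_a p(a)\), the negative margin, and the one-hot variance \(1-\|p\|_2^2\).

In this model put \(B=\lceil2\Delta J_+\rceil\). A conditional marginal is a mixture of laws conditioned on all neighbors. So in every context
\begin{equation}\label{eq:odds}
 \Bigl|\log\frac{p_i(a)}{p_i(b)}-\bigl(h_i(a)-h_i(b)\bigr)\Bigr|\le B .
\end{equation}

The \emph{binary chain} is the case in which \(q=2\), \(\Gamma\) is a path, and the \(h_i(a)\) are independent standard Gumbel variables.

\begin{theorem}[First main theorem: the optimal speedup]\label{thm:first}
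There are \(c,C>0\) such that the following hold with \(\bP\)-probability \(1-o(1)\).
\begin{enumerate}
\item[(a)] In the Gaussian and categorical models, every prefix decoder satisfies
\[
 d_{\mathrm{TV}}(P,Q)\ge\Pr\bigl(T\le Ne^{-C\Lambda_N}\bigr)-\frac1N .
\]
\item[(b)] In the Gaussian model and the binary chain, some prefix decoder with deterministic selection has \(Q=P\) and \(T\le Ne^{-c\Lambda_N}\) on every run.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:aux} and part (b) in Appendix~\ref{app:upper}.

\section{Interpretation within the models}\label{sec:interp}

\subsection{Budget implications}

The square-root budget of the first round cannot be sustained. Even a decoder that knows \(P\) and plans its whole run cannot average \(N^\alpha\) sites per round for any \(\alpha>0\). On the other hand, part (b) gives a speedup larger than every power of \(\log N\). So the linear lower bound of \citet{wen2026} does not extend to these random chains.

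The second main theorem compares confidence ranking with uniformly random positions. In every categorical model, as \(T\to\infty\) with \(T\le N^\gamma\), the best prefix decoder has error at least \(NT^{-o(1)}\). Random positions have error at most \((N/T)\log q\). Ranking therefore loses a factor of at least \(T^{1-o(1)}\).

\subsection{Skipping positions}

The obstruction disappears if the decoder may skip sites in the ranking. The following observation is a version of the spacing idea in \citet{luxembourg2025} and \citet{wen2026}.

\begin{proposition}\label{prop:skip}
In the Gaussian model, let each round scan the ranking and accept every site that is at distance more than \(D\) from all sites already accepted in that round. Then \(T\le2D+1\) and \(\KL(P\|Q)\le N\theta^{D+1}/(1-\theta)\).
\end{proposition}

\begin{proof}
Whenever a site is skipped, one of the at most \(2D\) other sites within distance \(D\) is revealed. This bounds \(T\). The total correlation of a Gaussian batch is half the sum, over its sites, of the decrease in score caused by revealing the earlier sites of the batch. By \eqref{eq:phi}, each decrease is at most \(2\theta^{D+1}/(1-\theta)\). Now apply \eqref{eq:kl}.
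\end{proof}

\section{Auxiliary iterated collision theorem and the first lower bound}\label{sec:aux}

The proof has three steps. We attach a tree of boxes to any threshold sequence and show that a short sequence produces a heavy box. We then describe local configurations, called traps, which suffer a collision when their scores lie in a box of the tree. Finally we detect the collisions in the output.

\subsection{The tree of a threshold sequence}

Fix an integer \(k\ge2\), a real number \(u_*\), and \(\omega>0\). For \(1\le j\le k\) put
\[
 \beta_j(a)=u_*+\omega\,\frac{k-j+a}{k},\qquad I_j=(\beta_j(0),\beta_j(1)).
\]
The bands \(I_j\) are disjoint subintervals of \((u_*,u_*+\omega)\), and \(I_{j+1}\) lies below \(I_j\). A \emph{box of depth \(j\)} is a product \(R=U_1\times\cdots\times U_j\) of open subintervals of \((0,1)\). Its \emph{weight} is
\[
 \wt(R)=\vol(R)\,|U_j| .
\]
The last side is counted twice because two scores will have to fall in it.

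Take a sequence of at most \(T\) real thresholds, append a final threshold \(+\infty\), and fix a time \(t_0\) with \(\tau_{t_0}<u_*\). We build a tree whose nodes carry a time and a box. The root has depth \(0\) and time \(t_0\), and it is \emph{live}. For a live node of depth \(j-1<k\) with time \(t\) and box \(R\), let
\[
 t'(a)=\min\{r>t:\tau_r>\beta_j(a)\},\qquad a\in(0,1).
\]
This is a nondecreasing step function. Each nonempty interior \(U\) of one of its level sets gives a child with box \(R\times U\) and time \(t'=t'(U)\). The child is live if \(\tau_{t'}\in I_j\). Only live nodes have children. Since \(U\) is open,
\begin{equation}\label{eq:passage}
 \tau_r<\beta_j(a)<\tau_{t'}\qquad\text{for all }a\in U\text{ and }t<r<t'.
\end{equation}
Boxes of the same depth in the tree are disjoint.

\begin{theorem}[Auxiliary iterated collision theorem]\label{thm:tree}
The tree has at most \(2T\) nodes. With \(\nu=2^{-k}/(4T)\):
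\begin{enumerate}
\item[(a)] some box of the tree has weight at least \(\frac12\nu^{1+2^{1-k}}\);
\item[(b)] for some \(j\), the boxes of depth \(j\) with weight at least \(\nu^{1+1/k}\) have total weight at least \(2^{-k-1}\nu^{1/k}/k\).
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that a live node is determined by its time \(t'\). The band containing \(\tau_{t'}\) gives the depth \(j\); the threshold of the root lies in no band. If \(j=1\), the parent is the root. If \(j\ge2\), the threshold of the parent lies in the higher band \(I_{j-1}\). By \eqref{eq:passage}, its time is then the last \(t<t'\) with \(\tau_t>\tau_{t'}\). Induction on \(j\) determines the parent, and hence the node. So there are at most \(T\) live nodes.

A child that is not live has \(\tau_{t'}\ge\beta_j(1)\), so its last side has the form \((a,1)\). Each live node has at most one such child. This gives at most \(2T\) nodes.

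The cylinders over the leaf boxes partition \((0,1)^k\) up to a null set. Leaves of volume less than \(\nu\) have total volume at most \(2T\nu=2^{-k-1}\). Call a leaf \emph{large} if it has volume at least \(\nu\) and its cylinder meets \((0,\frac12)^k\). Large leaves have total volume at least \(2^{-k-1}\). Each has depth \(k\) or has last side at least \(\frac12\).

For (a), take a large leaf. If its last side is at least \(\frac12\), its weight is at least \(\nu/2\). Otherwise let \(v_0=1,v_1,\ldots,v_k\) be the volumes along its line of descent, and let \(w\) be the largest weight on this line. The weight at depth \(i\) is \(v_i^2/v_{i-1}\), so
\[
 v_i\le\sqrt{w\,v_{i-1}},\qquad\text{and hence}\qquad \nu\le v_k\le w^{1-2^{-k}} .
\]
Thus \(w\ge\nu^{1+2^{1-k}}\).

For (b), note that \(\nu^{1/k}\le\frac12\). So every large leaf has an ancestor, possibly itself, with volume at least \(\nu\) and last side at least \(\nu^{1/k}\). At some depth these ancestors have total volume at least \(2^{-k-1}/k\).
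\end{proof}

\subsection{Traps and stars}

We fix disjoint sets of sites, called \emph{slots}. Each slot contains an induced path \(z_1,\ldots,z_{k+1}\) and all its neighbors. In the Gaussian model the graph is the line.

A \emph{trap of depth \(j\)} occupies the \emph{path} \(z_1,\ldots,z_{j+1}\) of a slot. The other neighbors of these sites form its \emph{wall}, and \(z_j\) is its \emph{test site}. The trap has \emph{levels} \(a_1,\ldots,a_j,a_j'\in(0,1)\). It \emph{lies in} the box \(U_1\times\cdots\times U_j\) if \(a_i\in U_i\) for all \(i\) and \(a_j'\in U_j\). A \emph{star} occupies \(z_2\), which is its test site, and the neighbors of \(z_2\).

In the categorical model each of these sites has a designated \emph{leading letter}. A trap is \emph{armed} in a configuration if its wall and \(z_1,\ldots,z_{j-1}\) carry their leading letters. Stars and Gaussian traps are always armed.

For \(1\le i\le j\), a trap is at \emph{stage \(i\)} if its wall and \(z_1,\ldots,z_{i-1}\) are revealed, with their leading letters in the categorical model, and the rest of its path is masked. It is \emph{sprung} if a round that begins at stage \(j\) reveals both \(z_j\) and \(z_{j+1}\). A star is sprung if one round reveals all its sites.

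Call a box \emph{dyadic} if its sides are open dyadic intervals. The next proposition is proved in Appendix~\ref{app:traps}.

\begin{proposition}[Abundance of traps]\label{prop:traps}
In the Gaussian and categorical models there are constants \(u_0<u_1\le u_*\), \(\omega>0\), \(c_0\in(0,1)\) and \(C_0\) with the following property. For \(2\le k\le\sqrt{\log N}\), one can specify slots, and conditions on the environment that make a slot a trap or a star, such that:
\begin{enumerate}
\item[(T1)] In every context, masked wall sites have scores below \(u_0\), masked star sites have scores in \((u_0,u_1)\), and masked path sites have scores above \(u_1\).
\item[(T2)] At stage \(i<j\), the score of \(z_i\) is \(\beta_i(a_i)\), and all later path sites have scores above \(u_*+\omega\). At stage \(j\), the scores of \(z_j\) and \(z_{j+1}\) are \(\beta_j(a_j)\) and \(\beta_j(a_j')\).
\item[(T3)] Under \(P\), a trap is armed with probability at least \(c_0^k\) given the coordinates outside its slot.
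\item[(T4)] Each trap or star has a statistic \(g\in[-1,1]\), depending on the test site and its neighbors. Under \(P\), it has mean zero given all coordinates except the test site. In a round that springs the trap or star, it has mean at least \(c_0\) given the past and the selected batch.
\end{enumerate}
Moreover, the following holds with \(\bP\)-probability \(1-o(1)\). There are at least \(Nk^{-C_0k}\) stars, and every dyadic box \(R\) of depth at most \(k\) with \(Nk^{-C_0k}\wt(R)\ge\log^2N\) contains at least \(Nk^{-C_0k}\wt(R)\) traps.
\end{proposition}

For a run of a prefix decoder, let \(t_0\) be the first time with \(\tau_{t_0}\ge u_0\). If \(\tau_{t_0}<u_1\), build the tree from \(t_0\).

\begin{lemma}[Boxes force collisions]\label{lem:spring}
If \(\tau_{t_0}\ge u_1\), every star is sprung. Otherwise every trap that is armed in the output and lies in a box of the tree is sprung.
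\end{lemma}

\begin{proof}
The first claim follows from (T1). In the second case, (T1) shows that after round \(t_0\) all walls are revealed and all paths are masked. Take an armed trap in a box of depth \(j\), and let \(t_1<\cdots<t_j\) be the times along the line of descent of that box.

The trap is at stage \(1\) after round \(t_0\). Suppose it is at stage \(i<j\) after round \(t_{i-1}\). By \eqref{eq:passage} and (T2), no further path site is revealed before round \(t_i\). The ancestor at depth \(i\) is live, so \(\beta_i(a_i)<\tau_{t_i}<u_*+\omega\). Thus round \(t_i\) reveals \(z_i\) and no other path site, and the trap moves to stage \(i+1\).

At stage \(j\), apply \eqref{eq:passage} to both \(a_j\) and \(a_j'\). The two remaining sites stay masked until round \(t_j\), which reveals both. This is an actual round, since no site is masked when the run ends.
\end{proof}

\subsection{Detecting collisions in the output}

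A randomized decoder outputs a mixture over schedules, so \eqref{eq:kl} gives no lower bound for it. We use a statistical test instead.

\begin{lemma}[A test for all decoders]\label{lem:test}
Let \(\mathcal F\) be a collection of families, each consisting of at least \(n\) traps or stars in distinct slots. Put \(n'=c_0^{k+2}n/16\). There is a set \(\mathcal E\) of configurations with \(P(\mathcal E)\ge1-2|\mathcal F|e^{-n'}\) such that, for every prefix decoder,
\[
 \Pr\bigl(\text{the output is in }\mathcal E,\text{ and all armed members of some }F\in\mathcal F\text{ are sprung}\bigr)
 \le|\mathcal F|e^{-n'} .
\]
\end{lemma}

\begin{proof}
Let \(\mathcal E\) be the event that every \(F\in\mathcal F\) has at least \(c_0^kn/2\) armed members, and that the sum of \(g-c_0/2\) over these members is at most zero.

Fix \(F\). By (T3) and the Chernoff bound, the first requirement fails with \(P\)-probability at most \(e^{-c_0^kn/8}\le e^{-n'}\). Condition on all coordinates except the test sites of \(F\). This determines which members are armed. The test sites are pairwise nonadjacent, so the statistics become independent and centered. Given the first requirement, Hoeffding's inequality bounds the failure probability of the second by \(e^{-n'}\).

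Now run a decoder. Let \(M_t\) be the product of
\[
 \exp\Bigl\{-\frac{c_0}2\Bigl(g-\frac{c_0}2\Bigr)+\frac{c_0^2}8\Bigr\}
\]
over the members of \(F\) sprung by the end of round \(t\). The members sprung in a round are known before its values are drawn, and their statistics are conditionally independent. By (T4) and Hoeffding's lemma, each factor has conditional mean at most one. So \(M_t\) is a supermartingale with \(M_0=1\).

Every sprung member is armed. If all armed members are sprung and the output is in \(\mathcal E\), the final value of \(M_t\) is at least \(e^{n'}\). Markov's inequality and a union bound over \(\mathcal F\) finish the proof.
\end{proof}

We will use two elementary facts. Every box \(R\) of depth at most \(k\) contains a dyadic box of weight at least \(4^{-k-1}\wt(R)\). There are at most \(k(2N)^k\) dyadic boxes of depth at most \(k\) and weight at least \(1/N\).

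\begin{proof}[Proof of Theorem~\ref{thm:first}(a)]
Take \(k=\lceil\log_2\log N\rceil+1\), so that \(k\log k\asymp\Lambda_N\). Choose \(n\) so that \(n'=\log^2N\), and work on the event of Proposition~\ref{prop:traps}. Let \(\mathcal F\) consist of the family of all stars and, for each dyadic box \(R\) with \(Nk^{-C_0k}\wt(R)\ge n\), the family of traps in \(R\). Then \(3|\mathcal F|e^{-n'}\le1/N\) for large \(N\).

Consider a run with \(T\le Ne^{-C\Lambda_N}\) and \(\tau_{t_0}<u_1\). We have \(\nu\ge N^{-2}\) and \(2^{1-k}\le1/\log N\), so \(\nu^{2^{1-k}}\ge e^{-2}\). By Theorem~\ref{thm:tree}(a), some box of the tree contains a dyadic box of weight at least \(c\,8^{-k}/T\). If \(C\) is large, the traps in this dyadic box form a family in \(\mathcal F\).

By Lemma~\ref{lem:spring}, every run with \(T\le Ne^{-C\Lambda_N}\) therefore springs all armed members of some family in \(\mathcal F\). Lemma~\ref{lem:test} gives
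\[
 P(\mathcal E)-Q(\mathcal E)\ge\Pr\bigl(T\le Ne^{-C\Lambda_N}\bigr)-3|\mathcal F|e^{-n'} .\qedhere
\]
\end{proof}

\section{The optimal error after a given number of rounds}\label{sec:second}

One heavy box is enough to make the output detectably wrong. To measure the size of the error, we use many boxes at once.

\begin{theorem}[Second main theorem: subpolynomial convergence]\label{thm:second}
Fix \(\gamma\in(0,1)\). There are constants \(T_0,c,C>0\) such that the following hold for every integer sequence \(T=T_N\) with \(T_0\le T\le N^\gamma\).
\begin{enumerate}
\item[(a)] In the Gaussian and categorical models, with \(\bP\)-probability \(1-o(1)\), every prefix decoder that always stops within \(T\) rounds satisfies
\[
 \KL(P\|Q)\ge N\exp\bigl\{-C\sqrt{\log T\log\log T}\bigr\}.
\]
\item[(b)] In the Gaussian model and the binary chain, some prefix decoder that always stops within \(T\) rounds satisfies
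\[
 \bE\,\KL(P\|Q)\le N\exp\bigl\{-c\sqrt{\log T\log\log T}\bigr\}.
\]
\end{enumerate}
\end{theorem}

Part (b) is proved in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:second}(a)]
Take \(k=\lceil\sqrt{\log T/\log\log T}\,\rceil\). Choose \(T_0\) so large that \(2\le k\le\sqrt{\log N}\) and \(\gamma(1+1/k)\le(1+\gamma)/2\). Note that \(k^k=N^{o(1)}\). Work on the event of Proposition~\ref{prop:traps}.

Consider a run with \(\tau_{t_0}<u_1\). By Theorem~\ref{thm:tree}(b), the boxes of its tree contain a set of at most \(2T\) disjoint dyadic boxes of one depth with total weight at least \(C^{-k}T^{-1/k}\). Each of them has weight at least
\[
 C^{-k}T^{-1-1/k}\ge N^{-(1+\gamma)/2-o(1)} .
\]
So Proposition~\ref{prop:traps} applies to each. Together they contain at least \(n=Nk^{-C_1k}T^{-1/k}\) traps, for a suitable \(C_1\ge C_0\). These traps occupy distinct slots, because a slot has at most one level vector for each depth.

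Let \(\mathcal F\) consist of the family of all stars and of all families of at least \(n\) traps obtained from at most \(2T\) disjoint dyadic boxes of one depth, each of weight at least \(1/N\). Then
\[
 \log|\mathcal F|\le CkT\log N\le N^{\gamma+o(1)},\qquad
 n'\ge N^{1-\gamma/k-o(1)}\ge N^{(1+\gamma)/2-o(1)} .
\]
By Lemma~\ref{lem:spring}, every run springs all armed members of some family in \(\mathcal F\). For large \(N\), Lemma~\ref{lem:test} gives \(P(\mathcal E)\ge\frac12\) and \(Q(\mathcal E)\le e^{-n'/2}\). By data processing, \(\KL(P\|Q)\ge n'/4-\log2\). Finally,
\[
 \log\frac N{n'}\le Ck\log k+\frac{\log T}k\le C\sqrt{\log T\log\log T}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

A prefix decoder processes a priority queue whose priorities change as items are removed. With fixed random priorities, short prefixes contain few conflicts. This is the calculation of \citet{li2026}, and the same principle underlies the parallel greedy algorithms of \citet{blelloch2012}. It corresponds to depth one of our tree. With changing priorities, the removals form nested avalanches, similar to those studied in extremal dynamics \citep{paczuski1996}. A single threshold per round must serve all the avalanches at once, and Theorem~\ref{thm:tree} measures the cost of this constraint.

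\paragraph{Limitations.}
The results are asymptotic. The constants deteriorate when the perturbation is weak, and we make no quantitative claim about trained networks at practical lengths. The marginals are assumed exact. Rules that add noise to the scores, rank by the probability of an already sampled token, restrict the ranking to a block, or remask tokens fall outside our class. The matching decoders use the geometry of the chain, and we do not know whether the lower bounds are sharp on other graphs.

\section{Conclusion}\label{sec:conclusion}

Recomputing the scores turns the square-root collision threshold into a sequence of repeated square roots. In the models studied here, no choice of budgets gives a prefix decoder a polynomial speedup or a polynomial rate of convergence. On the two chain models we identified the optimal speedup and the optimal rate up to constants in the exponents. Proposition~\ref{prop:skip} shows that, in the Gaussian model, allowing the decoder to skip nearby positions already reduces the number of rounds to \(O(\log N)\).

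\appendix

\section{Proof of the abundance of traps}\label{app:traps}

This appendix proves Proposition~\ref{prop:traps}. For each model we define traps and stars and verify (T1)--(T4). We also show that a slot is a star with probability at least \(c\), and is a trap in a given box \(R\) with probability at least \(k^{-Ck}\wt(R)\). The last subsection counts them.

\subsection{The variance field}

\begin{lemma}\label{lem:field}
In the Gaussian model the following hold.
\begin{enumerate}
\item[(a)] For any set \(W\) of sites, \((\xi_z)_{z\in W}\) has density at most \(\prod_{z\in W}f(\xi_z)\), where \(f(t)=C\exp(mt/2-ce^t)\).
\item[(b)] Take \(M\) disjoint intervals of \(n\) sites, each flanked by two sites that lie in none of the intervals. Given \(Y\) on the flanking sites, the intervals are independent. With probability at least \(1-e^{-M}\), at least \(M/2\) of them are \emph{usable}, meaning that the conditional density of their \(\xi\)-values is at least \(c^n\prod_ze^{m\xi_z/2}\) on \((-\infty,B+1]^n\).
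\end{enumerate}
\end{lemma}

\begin{proof}
Every principal submatrix of \((\rhoV^{|i-j|})\) has its spectrum in \([\mu^{-1},\mu]\), where \(\mu=(1+|\rhoV|)/(1-|\rhoV|)\). So the density of \((Y_z)_{z\in W}\) is at most \(\prod_zC\exp(-\|y_z\|^2/2\mu)\). Polar coordinates give (a).

The independence in (b) is the Markov property. The sum of \(\|Y_z\|^2\) over the flanking sites is stochastically at most \(\mu\chi^2_{2mM}\). It is therefore at most \(C'M\) with probability at least \(1-e^{-M}\). On this event at most \(M/4\) flanking sites have \(\|Y_z\|^2>4C'\), and they border at most \(M/2\) intervals. For any other interval, the conditional density of \(Y\) is a product of \(n+1\) transition densities divided by a bounded \((n+1)\)-step density. This is at least \(c^n\) on the stated range. Polar coordinates finish the proof.
\end{proof}

\subsection{Gaussian traps}

The slots are intervals \(z_0,\ldots,z_{k+2}\) of consecutive sites, separated and flanked by single sites. Put \(u_0=-2B-1\), \(u_1=-B\) and \(u_*=0\). By \eqref{eq:phi} there is \(\omega\in(0,1]\) such that
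\begin{equation}\label{eq:gap}
 \log\phi(a',b)-\log\phi(a,b)\ge\omega
 \qquad\text{for }a\in\{1,2\},\ a'>a,\ b\ge1 .
\end{equation}
A slot is a star if \(\xi\in(-B-1,-B)\) at \(z_1,z_2,z_3\). It is a trap of depth \(j\) if \(\xi\in(-2B-2,-2B-1)\) at \(z_0\) and \(z_{j+2}\), and if for some levels
\[
 \xi_{z_i}=\beta_i(a_i)-\log\phi(1,j+2-i)\quad(1\le i\le j),\qquad
 \xi_{z_{j+1}}=\beta_j(a_j')-\log\phi(2,1).
\]
Path sites have \(\xi\in(0,B+1)\), so (T1) follows from \(\xi-B\le s\le\xi\). The site \(z_n\) has its prescribed score at stage \(\min(n,j)\). By \eqref{eq:gap}, its score at any earlier stage is larger by at least \(\omega\). This gives (T2), and (T3) is trivial.

For (T4), let \(x\) be the test site. Put \(r=\rhoX/(1+\rhoX^2)\) and \(\zeta=Z_x-r(Z_{x-1}+Z_{x+1})\). Under \(P\), given the other coordinates, \(\zeta\sim N(0,\phi(1,1))\). Let \(g=\mathbf 1\{|\zeta|>1\}-P(|\zeta|>1)\). In a springing round \(\zeta\) is still a centered Gaussian, because the product update has the correct conditional means. The site \(x\) and at least one neighbor are drawn independently, and every conditional variance of a masked \(Z_i\) is at least \(\phi(1,1)\). So \(\zeta\) has variance at least \((1+r^2)\phi(1,1)\), and \(g\) has mean at least a positive constant.

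For a usable slot, the two probability bounds follow from Lemma~\ref{lem:field}(b), since each \(\beta_i\) has slope \(\omega/k\).

\subsection{Categorical traps}

A ball of radius \(r\) has at most \(\Delta^{r+1}\) sites. So there are at least \(N\Delta^{-2k-3}\) sites at mutual distances greater than \(2k+2\). Since \(\Gamma\) is connected, for large \(N\) each of them starts a geodesic \(z_1,\ldots,z_{k+1}\). These geodesics and their neighbors form the slots.

\paragraph{Letters and potentials.}
Give each site \(z\) of a prospective trap or star a leading letter \(\ell_z\in\{1,2\}\), and put \(\bar\ell_z=3-\ell_z\). By \eqref{eq:J}, the letters can be chosen successively so that
\begin{equation}\label{eq:ferro}
 J_{yz}(\ell_y,\ell_z)+J_{yz}(\bar\ell_y,\bar\ell_z)-J_{yz}(\ell_y,\bar\ell_z)-J_{yz}(\bar\ell_y,\ell_z)\ge J_-
\end{equation}
on the path edges of a trap, and on the edges at the test site of a star. Wall sites have leading letter \(1\).

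Let \(H\) be a large constant, chosen last. At each of these sites require \(h_z(\bar\ell_z)\in[0,1]\), and \(h_z(a)-h_z(\bar\ell_z)\in[-H-1,-H]\) for all letters \(a\ge3\). Put \(\eta_z=h_z(\ell_z)-h_z(\bar\ell_z)\), and let \(\lambda_z\) be the conditional log-odds of \(\ell_z\) against \(\bar\ell_z\). We require the ranges in the first row below. By \eqref{eq:odds}, the second row then holds in every context.
\[
\begin{array}{c|ccc}
 &\text{path}&\text{star}&\text{wall}\\\hline
 \eta_z&[B+1,\,3B+3]&[5B+5,\,5B+6]&[7B+8,\,7B+9]\\
 \lambda_z&[1,\,4B+3]&[4B+5,\,6B+6]&[6B+8,\,8B+9]
\end{array}
\]
These conditions define a star. A trap must also have, for some levels, score \(\beta_i(a_i)\) at \(z_i\) at stage \(i\) for \(i\le j\), and score \(\beta_j(a_j')\) at \(z_{j+1}\) at stage \(j\). By the Markov property, these scores do not depend on the context outside the wall.

Write \(o_H(1)\) for a quantity that tends to zero as \(H\to\infty\), uniformly in \(N\), \(k\) and the context. The letters \(a\ge3\) have total conditional probability at most \(qe^{B-H}\). So \(s_z=\psi_2(\lambda_z)+o_H(1)\). Put
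\[
 u_0=\psi_2(6B+7),\qquad u_1=\psi_2(4B+4),\qquad u_*=\psi_2(2B+2).
\]
Then (T1) holds for large \(H\). In every context \(\ell_z\) has probability at least \(\frac12\), which gives (T3). Also \(\bar\ell_z\) has probability at least \(c\). In the next two paragraphs, as here, the constants \(c\) do not depend on \(H\).

\paragraph{Verification of (T2).}
Condition on the wall. Changing the letter at \(z_i\) from \(\ell\) to \(\bar\ell\) lowers \(\lambda_{z_{i+1}}\) by the left side of \eqref{eq:ferro}, when all later path sites are masked. This lowers the probability of the leading letter at \(z_{i+1}\) by at least \(c-o_H(1)\). Summing over the letter at \(z_{i+1}\) shows that it lowers the corresponding probability at \(z_{i+2}\) by at least \(c^2-o_H(1)\).

Now fix a path site \(z_n\), put \(n_*=\min(n,j)\), and consider a stage \(i<n_*\). The marginal of \(z_n\) is a mixture over the letter at \(z_{n_*-1}\). The leading letter gives the marginal at stage \(n_*\). The letter \(\bar\ell\) has weight at least \(c\), and the remaining letters have weight \(o_H(1)\). So the probability of \(\ell_{z_n}\) at stage \(i\) is below its value at stage \(n_*\) by at least \(c-o_H(1)\).

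The function \(\psi_2\) is continuous and strictly decreasing on \([1,4B+3]\). Hence, for large \(H\), the score of \(z_n\) at stage \(i\) exceeds its score at stage \(n_*\) by at least a constant \(\omega>0\) independent of \(H\). This proves (T2). We decrease \(\omega\) if necessary so that \(u_*+\omega<\psi_2(2B+1)\).

\paragraph{Verification of (T4).}
Let \(x\) be the test site, and let \(\mathcal L\) be the event that all its neighbors carry their leading letters. Put \(\pi=P(X_x=\ell_x\mid\mathcal L)\) and
\[
 g=\mathbf 1_{\mathcal L}\,\bigl(\pi-\mathbf 1\{X_x=\ell_x\}\bigr).
\]
Under \(P\), this has mean zero given the other coordinates. At the start of a springing round, the revealed neighbors of \(x\) carry their leading letters. There is at least one masked neighbor, and \eqref{eq:ferro} holds on the edge from \(x\) to each masked neighbor.

The current probability \(\bar\pi\) of \(\ell_x\) is an average over the letters of the masked neighbors. If these letters all lie in \(\{1,2\}\), the conditional probability of \(\ell_x\) is at most \(\pi\). It is at most \(\pi-c+o_H(1)\) if, in addition, one of them is not leading. Thus \(\pi-\bar\pi\ge c\) for large \(H\). The round samples independently, so \(g\) has mean at least \(2^{-\Delta}(\pi-\bar\pi)\ge c\).

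\paragraph{Probability of a trap.}
Fix \(H\) large. All the conditions confine at most \((\Delta+1)(k+1)\) potentials to a fixed compact set, where their joint density is at least \(c^k\). A star involves at most \(\Delta+1\) sites, so it has probability at least \(c\).

For a trap, fix all coordinates except the path values \(\eta_{z_1},\ldots,\eta_{z_{j+1}}\). The marginals stay in a compact subset of the interior of the simplex. So each score is \(C\)-Lipschitz in each of these values. A path site has score above \(u_*+\omega\) when its \(\eta\) equals \(B+1\), and below \(u_*\) when its \(\eta\) equals \(3B+3\), whatever the other values are.

The two scores at stage \(j\) depend only on \((\eta_{z_j},\eta_{z_{j+1}})\). The Poincar\'e--Miranda theorem says that a continuous map on a square attains a given point if each coordinate of the map lies above the corresponding coordinate of the point on one side of the square and below it on the opposite side. Hence our pair of scores attains every point of \([u_*,u_*+\omega]^2\). A \(C\)-Lipschitz map multiplies areas by at most a constant. So the pairs \((\eta_{z_j},\eta_{z_{j+1}})\) that give \(a_j,a_j'\in U_j\) have area at least \(c(|U_j|/k)^2\).

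Next take \(i=j-1,\ldots,1\) in turn. The score of \(z_i\) at stage \(i\) depends only on \(\eta_{z_i},\ldots,\eta_{z_{j+1}}\). With the later values fixed, the intermediate value theorem and the Lipschitz bound give a set of values \(\eta_{z_i}\) of length at least \(c|U_i|/k\) for which \(a_i\in U_i\). By Fubini's theorem, the slot is a trap in \(R\) with probability at least \(k^{-Ck}\wt(R)\).

\subsection{Counting}

In the categorical model there are at least \(NC^{-k}\) independent slots. In the Gaussian model, with probability \(1-o(1)\), there are this many conditionally independent usable slots. Choose \(C_0\) so that the expected number of traps in \(R\) is at least \(2Nk^{-C_0k}\wt(R)\), and the expected number of stars is at least \(2Nk^{-C_0k}\). By the Chernoff bound, each count in the proposition fails with probability at most \(\exp(-\frac14\log^2N)\). There are at most \(1+k(2N)^k=\exp(O(\log^{3/2}N))\) counts. A union bound proves Proposition~\ref{prop:traps}.\qed

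\section{Proofs of the upper bounds}\label{app:upper}

This appendix treats the Gaussian model and the binary chain together. We first show that long decreasing cascades of scores are rare. We then cut the chain into independent segments and process them by nested sweeps.

In the binary chain, let \(\eta_i=h_i(1)-h_i(2)\), which is standard logistic, and let \(\lambda_i\) be the conditional log-odds. Every admissible \(\psi\) gives the same ranking as \(s_i=-|\lambda_i|\). We use this score and put \(\xi_i=-|\eta_i|\). In both models, then,
\begin{equation}\label{eq:close}
 |s_i-\xi_i|\le B .
\end{equation}
A \emph{gap} is a maximal interval of masked sites. In the binary chain, every interval below comes with letters on its boundary sites, which are the at most two sites adjacent to it. The score of \(y\) depends only on its gap \(G\), and we write it as \(s_y(G)\). Put \(p(u)=\min(1,e^{\kappa u})\), with \(\kappa=m/2\) in the Gaussian model and \(\kappa=1\) in the binary chain.

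\subsection{Small-ball estimates and cascades}

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(a)] We have \(\bP(\xi_z\le u)\le Cp(u)\) and \(\bP(\xi_z>u)\le C\exp(-ce^u)\). The probability that \(\xi\ge u\) throughout a given interval of \(L\) sites is at most \(Ce^{-cLp(u)}\).
\item[(b)] For distinct sites \(y\in G\) and \(x\in G'\), we have \(\bP(|s_y(G)-s_x(G')|\le\delta)\le C\delta\).
\item[(c)] Let \(G_1\supset\cdots\supset G_k\) be intervals, let \(G_{k+1}=\varnothing\), and let \(y_j\in G_j\setminus G_{j+1}\). Let \(W\) be a set of \(n\) sites containing every \(y_j\). Then
\[
 \bP\bigl(\xi\le u+5B\text{ on }W,\ \ s_{y_1}(G_1)>\cdots>s_{y_k}(G_k)\ge u-2B\bigr)\le\frac{(Cp(u))^n}{k!}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the binary chain this follows from independence and the logistic tail. In the Gaussian model the first two bounds follow from Lemma~\ref{lem:field}(a). For the third, apply Lemma~\ref{lem:field}(b) to \(M=\lfloor(L-1)/2\rfloor\) alternate sites. This gives the bound \(e^{-M}+(1-cp(u))^{M/2}\).

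(b) In the Gaussian model, \(\xi_y-\xi_x\) has bounded density by Lemma~\ref{lem:field}(a). In the binary chain, vary \(\eta_y\) alone. Then \(\lambda_y(G)\) has derivative one. The derivative of \(\lambda_x(G')\) is zero if \(y\notin G'\). Otherwise it is the difference between the conditional probabilities of \(X_y=1\) given the two values of \(X_x\). By \eqref{eq:odds}, this is at most \(\tanh(B/2)<1\) in absolute value. So both \(\lambda_y(G)\pm\lambda_x(G')\) have derivative at least \(c\), and the claim follows.

(c) By \eqref{eq:close} the \(k\) scores lie in \([u-2B,u+6B]\). The decreasing sequences in this interval have volume \((8B)^k/k!\). In the Gaussian model each score is a translate of \(\xi_{y_j}\). Both the supremum and the integral of \(f\) over \((-\infty,u+5B]\) are at most \(Cp(u)\), so Lemma~\ref{lem:field}(a) gives the bound.

In the binary chain, condition on \(\eta\) away from the \(y_j\). The constraints on the other sites of \(W\) have probability at most \((Cp(u))^{n-k}\). Since \(y_i\notin G_j\) for \(i<j\), the map \((\eta_{y_j})_j\mapsto(\lambda_{y_j}(G_j))_j\) is triangular with unit diagonal, and so it preserves volume. Each \(\eta_{y_j}\) has density at most \(Cp(u)\) on the relevant range. The signs contribute a factor \(2^k\).
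\end{proof}

\begin{definition}
A \emph{cascade at \(x\) of height \(u\in\mathbb Z\)} consists of intervals \(G_1\supset\cdots\supset G_k\ni x\) and sites \(y_j\in G_j\setminus G_{j+1}\) such that:
\begin{enumerate}
\item \(\xi\ge u-B\) throughout \(G_1\);
\item \(\xi\le u+5B\) at every \(y_j\) and at every boundary site of every \(G_j\);
\item \(s_{y_1}(G_1)>\cdots>s_{y_k}(G_k)\).
\end{enumerate}
The site \(x\) is \emph{exceptional} if \(\xi_x>k\) or if there is a cascade at \(x\) with \(|u|\le k^2\). This depends only on the environment.
\end{definition}

\begin{lemma}\label{lem:cascade}
There is \(c_1>0\) such that \(\bP(x\text{ is exceptional})\le k^{-4c_1k}\) for all large \(k\).
\end{lemma}

\begin{proof}
Fix \(u\) and put \(D=\lceil k\log k/p(u)\rceil\). By Lemma~\ref{lem:small}(a), a cascade in which \(G_1\) contains \(D\) sites on one side of \(x\) exists with probability at most \(Ce^{-ck\log k}\).

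For any other cascade, let \(W\) consist of the \(y_j\) and all boundary sites. Then \(W\subset[x-D,x+D]\), and \(n=|W|\) lies between \(k\) and \(3k\). The number of choices for \(W\) is at most
\[
 \binom{2D+1}{n}\le\Bigl(\frac{C\log k}{p(u)}\Bigr)^n .
\]
Given \(W\), the left boundaries form a monotone sequence with at most \(n+1\) possible values. So they have at most \(2^{4k}\) choices, and so do the right boundaries. The set \(\{y_j\}\) has at most \(2^{3k}\) choices, and the intervals determine its order. The boundary letters have at most \(4^k\) choices.

By Lemma~\ref{lem:small}(c), the total probability is at most \((C\log k)^{3k}/k!\). Sum over the \(2k^2+1\) heights and add \(\bP(\xi_x>k)\).
\end{proof}

For large \(k\), set
\[
 \varepsilon=k^{-c_1k},\qquad L=\lceil\varepsilon^{-2}\rceil,\qquad v=\lfloor\kappa^{-1}\log\varepsilon\rfloor .
\]
Then \(p(v)\asymp\varepsilon\) and \(v-2B\ge-k^2\). Call \(y\) \emph{\(\delta\)-tied} if \(|s_y(G)-s_x(G')|\le\delta\) for some site \(x\) with \(0<|x-y|<L\) and some intervals \(G\ni y\) and \(G'\ni x\) of at most \(L\) sites. By Lemma~\ref{lem:small}(b) and a union bound,
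\begin{equation}\label{eq:tied}
 \bP(y\text{ is }\delta\text{-tied})\le CL^5\delta .
\end{equation}

\subsection{Nested sweeps}

The decoder begins with one of two cuts. The \emph{slow cut} reveals the first site of the ranking, one per round, until all scores are at least \(v\). The \emph{fast cut} reveals, in one round, all sites whose initial score is below \(v\). After either cut, \eqref{eq:close} shows that revealed sites have \(\xi<v+B\) and masked sites have \(\xi\ge v-B\). All later scores are therefore at least \(v-2B\).

The gaps left by the cut are called \emph{segments}. They are conditionally independent. A site can lie in a segment of more than \(L\) sites only if \(\xi\ge v-B\) on \(\lfloor L/2\rfloor\) consecutive sites next to it. By Lemma~\ref{lem:small}(a), this has probability at most \(Ce^{-c/\varepsilon}\).

Declare some segments, and their sites, to be \emph{tracked}. Fix meshes \(\delta_1,\ldots,\delta_k\le\frac12\) whose reciprocals are integers. The decoder calls \(\Clear(1,\infty)\), defined as follows.

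\begin{quote}
\(\Clear(j,u)\): repeat the following while some masked tracked site has score below \(u\).
\begin{itemize}
\item If \(j=k+1\), reveal the first site of the ranking.
\item If \(j\le k\), round the lowest tracked score down to a multiple \(w\) of \(\delta_j\). The \emph{candidates} are all masked sites with score below \(\min(w+\delta_j,u)\). Reveal the longest prefix of the ranked candidates that has at most one site in each tracked segment. Then call \(\Clear(j+1,w)\).
\end{itemize}
\end{quote}

Every round reveals a nonempty prefix of the ranking. All sites revealed during \(\Clear(j,u)\), including its subcalls, have score below \(u\) when they are revealed. Within one call the successive values of \(w\) are nondecreasing. Let \(n_j\) be the number of rounds executed at level \(j\), and put \(n_0=1\).

\begin{lemma}\label{lem:sweep}
Suppose that tracked segments have at most \(L\) sites, and that tracked scores always lie in a fixed interval of length at most \(\min_j1/(2\delta_j)\). Let \(e_j\) be the number of \(\delta_j\)-tied tracked sites.
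\begin{enumerate}
\item[(a)] For \(1\le j\le k\), we have \(n_j\le\delta_j^{-2}n_{j-1}+e_j\).
\item[(b)] A masked tracked site whose score is below \(u\) during a call \(\Clear(k+1,u)\) is exceptional.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are \(n_{j-1}\) calls at level \(j\), and \(w\) takes at most \(\delta_j^{-2}\) values in each. Suppose that two consecutive iterations of a call have the same \(w\). We show that the batch \(S\) of the first contains a \(\delta_j\)-tied tracked site. Since batches are disjoint, this proves (a).

Let \(x\) be the lowest tracked site at the second iteration. Its score lies in \([w,\min(w+\delta_j,u))\). If its segment contains a site \(y\in S\), then \(y\) had a score in the same interval, so \(y\) is tied.

Otherwise the segment of \(x\) has not changed since before \(S\), because its scores were all at least \(w\) and the subcall reveals only scores below \(w\). So \(x\) was a candidate in the first iteration and was not revealed. The prefix therefore stopped at a candidate lying in the same tracked segment as some \(y\in S\). Both had scores in \([w,w+\delta_j)\), so again \(y\) is tied.

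(b) Let \(x\) be such a site. For \(j\le k\), let \(w_j\) and \(S_j\) belong to the current iteration of the enclosing call at level \(j\). Then \(w_1>\cdots>w_k=u\). Let \(G_j\) be the gap of \(x\) just before \(S_j\) was revealed.

At that time all scores in \(G_j\) were at least \(w_j\). The score of \(x\) is now below \(w_j\), so some site of \(G_j\) has since been revealed. In the first round that did so, the scores in \(G_j\) were still at least \(w_j\). All rounds after \(S_j\) have revealed only scores below \(w_j\). So that first round was \(S_j\), and we can choose \(y_j\in S_j\cap G_j\). Then \(y_j\notin G_{j+1}\), and for \(j<k\)
\[
 s_{y_j}(G_j)\ge w_j>s_{y_{j+1}}(G_{j+1}).
\]

Put \(u'=\lfloor w_1\rfloor\), so that \(u'\ge v-2B\). By \eqref{eq:close}, \(\xi\ge u'-B\) on \(G_1\). Sites revealed by the cut have \(\xi<v+B\le u'+3B\). Sites revealed since then had scores below \(w_1+\delta_1\), so they have \(\xi\le u'+B+2\). Thus we have a cascade at \(x\) of height \(u'\). If \(\xi_x\le k\), then \(-k^2\le u'\le k+B\le k^2\). In either case \(x\) is exceptional.
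\end{proof}

\subsection{Deduction of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:first}(b)]
Use the slow cut and track every segment. Each round reveals either a single site or at most one site per segment. Every batch is then conditionally independent, so \(Q=P\) by \eqref{eq:kl}. Take
\[
 k=\bigl\lfloor\tfrac14\log_3\log N\bigr\rfloor,\qquad
 b=2^{\lceil\sqrt{\log N}\rceil},\qquad
 \delta_j=b^{-3^{k-j}} .
\]
Then \(\varepsilon=e^{-\Theta(\Lambda_N)}\). We use Lemmas~\ref{lem:small} and~\ref{lem:cascade}, the bound \eqref{eq:tied}, union bounds and Markov's inequality. With probability \(1-o(1)\), the environment satisfies all of the following:
\begin{itemize}
\item every possible segment has at most \(L\) sites, and \(\max_z\xi_z\le\log N\);
\item at most \(\sqrt\varepsilon N\) sites have \(\xi<v+B\), and at most \(\varepsilon N\) sites are exceptional;
\item for every \(j\le k\), at most \(NL^6\delta_j\) sites are \(\delta_j\)-tied.
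\end{itemize}
Lemma~\ref{lem:sweep} then applies on every run. Since \(\prod_{i=j+1}^k\delta_i^{-2}=b^{3^{k-j}-1}\), iterating its part (a) gives
\[
 n_j\le b^{3^k}+kNL^6/b\qquad(1\le j\le k).
\]
Its part (b) gives \(n_{k+1}\le\varepsilon N\), and the cut takes at most \(\sqrt\varepsilon N\) rounds. Finally, \(b^{3^k}=N^{o(1)}\) and \(k^2L^6/b\le e^{-c\sqrt{\log N}}\). Hence \(T\le Ne^{-c\Lambda_N}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}(b)]
Use the fast cut and take \(\delta_j=L^{-7}\) for all \(j\). Track the segments that have at most \(L\) sites, no exceptional site and no \(L^{-7}\)-tied site. Tracked scores lie in \([v-2B,k+B]\), so Lemma~\ref{lem:sweep} applies. It gives \(n_j\le L^{14j}\) for \(j\le k\), and \(n_{k+1}=0\). When \(\Clear(1,\infty)\) ends, reveal all remaining sites in one round. The total number of rounds is at most \(\exp(C_2k^2\log k)\).

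After the cut, the total correlation of a batch is a sum over segments, and tracked segments contribute zero. Any set of sites has conditional total correlation at most \(B\) times its size. In the Gaussian model this follows from \eqref{eq:phi} and the chain rule, and in the binary chain it follows from \(\log2\le B\). By \eqref{eq:kl}, \(\KL(P\|Q)\) is at most \(B\) times the number of sites that are cut or untracked. A given site is of this kind with probability at most
\[
 C\varepsilon+Ce^{-c/\varepsilon}+2L\bigl(\varepsilon^4+CL^{-2}\bigr)\le C\varepsilon .
\]
Thus \(\bE\,\KL(P\|Q)\le CNk^{-c_1k}\). Take the largest \(k\) with \(\exp(C_2k^2\log k)\le T\). For \(T\ge T_0\) this gives \(k\log k\ge c\sqrt{\log T\log\log T}\), which proves the claim.
\end{proof}

\end{document}
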